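# Blind Identification of Wiener–Hammerstein Systems and Deeper Cascades Driven by Lévy Processes

Claude

*Autonomous unpublished manuscript*

Linear filters alternating with static nonlinearities form a standard class of nonlinear models. We consider such a cascade, of arbitrary length, driven by the increments of an unobserved Lévy process. We prove that the law of the output determines the number of blocks, every filter, every nonlinearity and the law of the noise, up to gains, offsets and delays. The filters are rational and free of pole-zero cancellations, and they need not be minimum phase. The nonlinearities are unknown bi-Lipschitz functions with linear asymptotes. The noise law is unknown as well, and may be Variance Gamma, CGMY of finite variation, or compound Poisson with two-sided exponential jumps. As a consequence, an empirical characteristic function (ECF) method recovers the whole cascade from one output trajectory. For smooth, inverse stable Wiener–Hammerstein models a further ECF step gives an asymptotic covariance arbitrarily close to the Cramér–Rao bound.

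## 1 Introduction

The increments of a Lévy process are usually specified by their characteristic function (c.f.), which makes the ECF method of Feuerverger and McDunnough [9] a natural substitute for maximum likelihood. Gerencsér and Mánfay [10] adapted this method to linear systems driven by unobserved Lévy noise, and treated unstable zeros in [11]. They end [10] by proposing to extend it to Wiener–Hammerstein models, in which a static nonlinearity stands between two filters.

The first obstacle is identifiability. Only the output is observed, and its non-Gaussian features may come from the noise or from the nonlinearity. Its memory may come from either filter. Independence of the residuals does not resolve such ambiguities for general nonlinear maps [13].

Several special cases have been studied. Non-Gaussian linear processes have essentially unique representations [7]. When the input is observed, Boyd and Chua [3] prove uniqueness of the Wiener–Hammerstein structure. For unobserved input, Prakriya and Hatzinakos [15] recover the filters around a polynomial nonlinearity if the input is circularly symmetric Gaussian. Vanbeylen, Pintelon and Schoukens [18] study maximum likelihood for Wiener systems with Gaussian input, and Taleb, Solé and Jutten [17] invert a Wiener system by minimizing the dependence of the residuals. Related static models are post-nonlinear mixtures [1] and piecewise affine images of Gaussian mixtures [14]. The identifiability of intermediate layers, particularly convolutional ones, is raised as a research problem in [12]. We know of no result for a Wiener–Hammerstein system in which both the nonlinearity and the noise law are unspecified, or for a longer cascade of this kind.

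In this paper we prove identifiability for cascades of any unknown length (Theorem 1.1). We then derive a consistent ECF method (Theorem 7.1) and an essentially efficient one for Wiener–Hammerstein models (Theorem 8.1).

The proof first recovers the likelihood of periodic signals from the law of the output. This uses small-ball probabilities, in the spirit of the local entropy of Brin and Katok [4]. We then examine that likelihood at large amplitudes, where only a few of its terms remain nonlinear. Recovering the layers of a network from its singularities or bent hyperplanes is an idea of Fefferman [8] and of Rolnick and Kording [16]. In those works the input-output map and the activation function are known, and here neither is.

### 1.1 Discrete-time Lévy cascades

A *filter* is a real rational function $K(z)$ with no zero or pole on the unit circle. If $\sum_l k_lz^l$ is its Laurent expansion on that circle, it acts by $(Kx)_n=\sum_l k_lx_{n-l}$. Causality is not required, so $1/K$ is also a filter. Zeros and poles always mean those in $\mathbb C\setminus\{0\}$. A filter with neither has the form $cz^d$ and is called *trivial*.

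A *nonlinearity* is a bi-Lipschitz bijection $f$ of $\mathbb R$ which is $C^2$ outside a finite set and satisfies $f''(x)=O(|x|^{-3})$ as $|x|\to\infty$. It acts on sequences term by term. Nonlinearities form a group under composition. Examples are $x+\tanh x$, $x+\arctan x$ and every strictly monotone piecewise linear function with finitely many pieces.

A *cascade* $\Sigma$ of depth $L\ge0$ is a system

$$y=\Sigma e=A_1f_1\big(A_2f_2(\cdots f_L(A_{L+1}e))\big), \tag{1.1}$$

with filters $A_j$ and nonlinearities $f_j$, numbered from the output. The case $L=1$ is the Wiener–Hammerstein model. Put $K_j=1/A_j$ and $g_j=f_j^{-1}$. The internal signals are computed from the output by

$$w^1=K_1y,\qquad w^{j+1}=K_{j+1}g_j(w^j),\qquad w^{L+1}=e=\Sigma^{-1}y. \tag{1.2}$$

All these maps are bijections of the space of sequences of subexponential growth. The noise $e$ is i.i.d., the main case being the increments $e_n=\Delta Z_n$ of a Lévy process. By the Borel–Cantelli lemmas, it lies in this space almost surely if and only if $E\log^+|e_0|<\infty$.

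**Condition 1.1.** No $f_j$ is affine, and none of $A_2,\dots,A_{L+1}$ is trivial. No zero of one filter is a pole of another.

The first sentence says that no two blocks can be merged. A nonlinearity acting directly on the noise is counted as part of the noise.

**Condition 1.2.** We have $E\log^+|e_0|<\infty$. Outside a finite set $F$, the law $\mu$ of $e_0$ has a positive continuous density $e^{-V}$. The function $V$ is $C^1$ for large $|x|$, and

$$\sup_{|t|\le1}|V'(x+t)-V'(x)|\to0\qquad\text{as }|x|\to\infty .$$

Atoms and singularities on $F$ are allowed. The last requirement holds if $V''\to0$, and it implies $V'(x)=o(|x|)$.

Two cascades are *equivalent* if one arises from the other by moving gains, offsets and delays between blocks and into the noise. They then have the same depth. Their filters agree up to trivial factors, and their nonlinearities agree up to affine changes of argument and value. Their noises agree up to a delay and an affine map.

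**Theorem 1.1.** *Let $\Sigma$ and $\tilde\Sigma$ satisfy Condition 1.1, and let $y=\Sigma e$, where $e$ is i.i.d. and satisfies Condition 1.2. If $\tilde\Sigma^{-1}y$ is i.i.d., then $\tilde\Sigma$ is equivalent to $\Sigma$. In particular, this is so if $\tilde\Sigma$, driven by any i.i.d. noise with a finite logarithmic moment, has the same output law as $\Sigma$.*

## 2 Examples of admissible Lévy processes

Up to a drift, the increment of a Lévy process of finite variation is $X^+-X^-$, with $X^\pm\ge0$ independent. Suppose that on $(0,\infty)$ each of $X^\pm$ has a density of the form $e^{-Mx}r(x)$, where $M\ge0$, $r$ is positive and $C^2$, and $r'/r$ and $r''/r$ vanish at infinity. With $M$ and $r$ those of $X^+$, the density of the difference on $(0,\infty)$ is

$$e^{-Mx}r_1(x),\qquad r_1(x)=E\big[e^{-MX^-}r(x+X^-)\big].$$

For $k=1,2$ we have $|r_1^{(k)}(x)|\le r_1(x)\sup_{x'\ge x}|r^{(k)}(x')/r(x')|$. Hence $V''(x)\to0$ as $x\to+\infty$. The negative half-line is symmetric.

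The assumption holds in the following cases:

- For a gamma process, $r$ is a power of $x$.
- For a stable or tempered stable subordinator of index $Y\in(0,1)$, $r$ is a multiple of the positive stable density. This is a convergent series in the powers $x^{-1-kY}$, $k\ge1$.
- For a compound Poisson process with exponential jumps, $r$ is a multiple of $x^{-1/2}I_1(c\sqrt x)$, with $I_1$ the modified Bessel function.

Thus Condition 1.2 holds, at every sampling interval, for Variance Gamma processes, CGMY processes with $0<Y<1$, two-sided stable processes of index below one, and compound Poisson processes with two-sided exponential jumps.

Some condition on the noise is necessary. Gaussian noise hides an all-pass factor of $A_{L+1}$. Poisson noise passed through $1+2z$ probes the next nonlinearity only at the integers.

## 3 Three-stage method

The procedure follows the plan of [10]. The prediction error stage used there is replaced by a stage that needs neither moments nor inverse stability.

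1. Estimate the cascade by making the joint ECF of its residuals as close as possible to the product of their marginal ECFs.
2. Estimate the noise law from the ECF of the residuals.
3. For a smooth parametric Wiener–Hammerstein model, re-estimate all parameters from the c.f. of the noise, using optimal instruments.

Stage 1 is justified by Theorem 1.1, which is proved in Sections 4–6. In those sections $\Sigma$ and $\tilde\Sigma$ are as in the theorem, and a tilde marks the objects belonging to $\tilde\Sigma$. The three stages are analyzed in Sections 7 and 8.

## 4 The likelihood of periodic signals

For $j\le L$ put $u_j=-\log|g_j'|$, and let $F_j$ be a finite set outside which $g_j$ is $C^2$. Put $u_{L+1}=V$ and $F_{L+1}=F$. A sequence $y$ is *regular* if $w^j_n(y)\notin F_j$ for all $j$ and $n$. For a regular $m$-periodic sequence define

$$U_m(y)=\sum_{n=1}^m\sum_{j=1}^{L+1}u_j\big(w^j_n(y)\big).$$

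Up to a constant, this is the negative log-likelihood of the cascade run on a cycle of length $m$. We show that the law of the actual output determines it.

Fix $\gamma>1$ such that $\sum|k_l|\gamma^{|l|}<\infty$ for all filters of both cascades and their inverses. Call a positive sequence $\tau$ a *weight* if $\tau_{n\pm1}\le\gamma\tau_n$. There is a constant $C\ge1$, the same for all weights, such that $\Sigma$, $\tilde\Sigma$ and all the maps $y\mapsto w^j$, $y\mapsto\tilde w^j$ are $C$-Lipschitz for the distance

$$\sup_n|x_n-x'_n|/\tau_n. \tag{4.1}$$

Let $d(n)$ be the distance from $n$ to $[1,N]$, and put

$$B_N(\bar y,\epsilon)=\{y:\ |y_n-\bar y_n|\le\epsilon\gamma^{d(n)}\text{ for all }n\in\mathbb Z\}.$$

**Lemma 4.1.** *Let a cascade be driven by i.i.d. noise whose law has full support and a finite logarithmic moment. Let $\bar y$ be $m$-periodic, with $w^j_n(\bar y)\notin F_j$ for $j\le L$. Suppose that near each $\bar e_n=w_n^{L+1}(\bar y)$ the noise has a density $e^{-V}$ with $V$ bounded, and that $\bar e_n$ is a Lebesgue point of $V$. Then, with $N$ running through multiples of $m$,*

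$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\Big|\frac1N\log P\big(y\in B_N(\bar y,\epsilon)\big)-\log2\epsilon+\frac{U_m(\bar y)}m-\kappa\Big|=0,$$

*where $\kappa=\sum_j\frac1{2\pi}\int_0^{2\pi}\log|K_j(e^{it})|\,dt$.*

The proof is in the Appendix.

**Lemma 4.2.** *The law $\tilde\mu$ of $(\tilde\Sigma^{-1}y)_0$ satisfies Condition 1.2. For every $m$, the difference $U_m-\tilde U_m$ is constant on the $m$-periodic sequences that are regular for both cascades.*

**Proof.** The i.i.d. sequence $\tilde\Sigma^{-1}y$ grows subexponentially, so it has a finite logarithmic moment. The map $\Theta=\tilde\Sigma^{-1}\Sigma$ sends the constant sequence $c$ to a constant sequence $\chi(c)$, and $\chi$ is a nonlinearity. By (4.1),

$$\Theta B_N(c,\epsilon/C^2)\subset B_N(\chi(c),\epsilon)\subset\Theta B_N(c,C^2\epsilon).$$

Write $[c\pm\epsilon]$ for $[c-\epsilon,c+\epsilon]$. The probability that $e\in B_N(c,\epsilon)$ is $\mu[c\pm\epsilon]^N$ times a factor independent of $N$. This factor is positive because $\mu$ has full support and a logarithmic moment. By the first inclusion, the corresponding factor for $\tilde\mu$ is positive too. Taking $N$-th roots and letting $N\to\infty$ gives

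$$\mu[c\pm\epsilon/C^2]\le\tilde\mu[\chi(c)\pm\epsilon]\le\mu[c\pm C^2\epsilon].$$

Hence $\tilde\mu$ has full support, and outside $\chi(F)$ it has a density $e^{-\tilde V}$ with $\tilde V$ locally bounded.

Now apply Lemma 4.1 to both cascades with $m=1$. It shows that $U_1-\tilde U_1$ is almost everywhere constant. Thus $\tilde V$ equals, almost everywhere, $V\circ\chi^{-1}$ plus a constant plus finitely many terms $\pm\log|g'\circ f|$, where $f$ and $g$ are nonlinearities. This version of $\tilde V$ is continuous outside a finite set. At $\pm\infty$ its derivative is $c_\pm V'(\chi^{-1}(x))+o(1)$ with constants $c_\pm$, so Condition 1.2 holds. Lemma 4.1 now applies to both cascades at every periodic sequence regular for both, which proves the second claim. ∎

The hypotheses on the two cascades are therefore symmetric.

Let $R$ be large, and let $y,y'$ be regular for both cascades and equal to $R$ outside a finite set. Then

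$$\sum_{j,n}\big[u_j(w^j_n(y))-u_j(w^j_n(y'))\big]=\sum_{j,n}\big[\tilde u_j(\tilde w^j_n(y))-\tilde u_j(\tilde w^j_n(y'))\big]. \tag{4.2}$$

To see this, repeat the entries with $-m/2<n\le m/2$ periodically, apply Lemma 4.2, and let $m\to\infty$. In this range the internal signals are within $O(\gamma^{-|n|})$ of those of the constant $R$, uniformly in $m$. The $u_j$ are $C^1$ near those constant values, so dominated convergence applies.

## 5 The likelihood at large amplitudes

At $\pm\infty$ a nonlinearity $g$ has affine asymptotes $g^\pm$ with nonzero slopes $d^\pm$, and

$$g(x)=g^\pm(x)+O(|x|^{-1}),\qquad g'(x)=d^\pm+O(x^{-2}).$$

Put $\hat g(x)=d^\pm x$ for $\pm x\ge0$, and let $\hat w^j$ be given by (1.2) with $\hat g_j$ in place of $g_j$. Let $c_{00}$ be the finitely supported sequences, and let $\mathcal X=1+c_{00}$ with the supremum distance.

A *node* is a pair $a=(j,n)$. It lies in *layer* $j$ and is *hidden* if $j\le L$. We write $\hat w_a$ for $\hat w^j_n$, and $g_a,u_a,F_a$ for $g_j,u_j,F_j$. The node is *active* at $y\in\mathcal X$ if $\hat w_a(y)=0$. As $|n|\to\infty$, $\hat w^j_n(y)$ tends to the nonzero constant $\hat w^j_0(1)$. Hence finitely many nodes are active, and $\hat w_a(y)$ is bounded away from zero at the others.

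Fix $y\in\mathcal X$. For a hidden node $b$, let $g_{b,y}=g_b$ if $b$ is active. Otherwise let $g_{b,y}=g_b^\pm$, according to the sign of $\hat w_b(y)$. For $h\in\ell^1$ define

$$v^1(h)=K_1h,\qquad v^{j+1}(h)=K_{j+1}\big(g_{(j,n),y}(v^j_n(h))\big)_n .$$

Induction on the layers gives, uniformly in $a$,

$$w_a(Ry+h)=R\hat w_a(y)+v_a(h)+O(1/R)\qquad(R\to\infty). \tag{5.1}$$

A *pattern* assigns to each hidden node one of its two asymptotes. It *fits* $y$ if it assigns $g_{b,y}$ to every inactive hidden node $b$. The *base pattern* is the one that fits the constant sequence $1$. We only use patterns that differ from it at finitely many nodes.

Given a pattern, let $d_b$ be the slope assigned to $b$, and let $D_j$ be the diagonal matrix of the slopes in layer $j$. For $a=(j,n)$ and $b=(i,n')$ define

$$\ell_a=\text{row }n\text{ of }K_jD_{j-1}\cdots D_1K_1,\qquad c_{ab}=\text{entry }(n,n')\text{ of }K_jD_{j-1}\cdots D_{i+1}K_{i+1},$$

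with $c_{ab}=0$ if $i\ge j$. These matrices are invertible, so $\ell_a\ne0$, and their entries decay exponentially away from the diagonal. Let $\phi_b$ be $g_{b,y}$ minus the assigned asymptote. Expanding layer by layer gives

$$\hat w_a(y)=\ell_a(y)+\sum_bc_{ab}\big[\hat g_b(\hat w_b(y))-d_b\hat w_b(y)\big], \tag{5.2}$$

$$v_a(h)=\beta_a+\ell_a(h)+\sum_bc_{ab}\,\phi_b(v_b(h)), \tag{5.3}$$

where the constants $\beta_a$ depend only on the pattern. If the pattern fits $y$, the sum in (5.2) vanishes and the sum in (5.3) runs over the active hidden nodes.

Put $P_j=K_j\cdots K_1$, and write $\ell[z]=\sum_k\ell_kz^{-k}$ for a row $\ell$. Each $D_i$ is a constant plus a finitely supported diagonal matrix. Therefore

$$\ell_{(j,n)}[z]=c\,z^{-n}P_j+\sum_{i<j}q_iP_i, \tag{5.4}$$

$$\sum_nc_{(j,n),(i,n')}\,z^n=c'z^{n'}\frac{P_j}{P_i}+\sum_{i<i'<j}q'_{i'}\frac{P_j}{P_{i'}}. \tag{5.5}$$

Here $c,c'\ne0$ are products of base slopes. The $q_i$ and $q'_i$ are Laurent polynomials in a finite-dimensional space determined by the pattern. They vanish if the pattern agrees with the base pattern in layer $i$.

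We write $\ell^0_a$ for the rows of the base pattern. By Condition 1.1, $P_j/P_i$ is nontrivial for $i<j$. Hence the base rows of one cascade are pairwise non-proportional.

**Lemma 5.1.** *Let $y\in\mathcal X$, and let $H\subset c_{00}$ be a finite-dimensional subspace. For each active node $a$ of either cascade there is a continuous, non-affine function $\omega_a$ on $\mathbb R\setminus F_a$ such that*

$$\sum_{a\text{ active in }\Sigma}\omega_a(v_a(h))-\sum_{a\text{ active in }\tilde\Sigma}\tilde\omega_a(\tilde v_a(h))$$

*agrees with an affine function of $h\in H$ wherever all its terms are defined.*

**Proof.** Take patterns that fit $y$. Let $H_0\subset H$ be the set where $v_a(h)\notin F_a$ for all active nodes of both cascades, and fix $h_0\in H_0$. For $h\in H_0$ and large $R$, (5.1) shows that (4.2) applies to $Ry+h$ and $Ry+h_0$. Moreover,

$$\sum_a\big|w_a(Ry+h)-w_a(Ry+h_0)-v_a(h)+v_a(h_0)\big|=O(1/R). \tag{5.6}$$

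This follows by induction on the layers. At inactive nodes the slope of $g_b$ is $d_b+O(R^{-2})$, and at the finitely many active nodes we use (5.1).

Consider the left side of (4.2). The active nodes contribute $\sum[u_a(v_a(h))-u_a(v_a(h_0))]+o(1)$. The inactive hidden nodes contribute $o(1)$, since $u_j'$ vanishes at infinity for $j\le L$. By Condition 1.2, (5.6) and $V'(x)=o(|x|)$, the inactive nodes of layer $L+1$ contribute

$$\sum_aV'\big(w_a(Ry+h_0)\big)\,[v_a(h)-v_a(h_0)]+o(1).$$

By (5.3), this sum is an affine function of $h$ plus a linear combination of the functions $\phi_b(v_b(h))$, with $b$ active and hidden. Its coefficients depend on $R$, but these functions do not. The same holds for $\tilde\Sigma$.

Thus $\sum u_a(v_a)-\sum\tilde u_a(\tilde v_a)$, summed over the active nodes, is a pointwise limit on $H_0$ of functions in a fixed finite-dimensional space. It therefore belongs to that space. This gives the asserted identity, with $\omega_a=V$ in the last layer and $\omega_a=u_a+\lambda_a\phi_a$ at hidden nodes, for some constants $\lambda_a$.

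The function $V$ is not affine, because $e^{-V}$ is integrable. Suppose that $u_a+\lambda_a\phi_a$ is affine. Then $\psi=\log|g_a'|$ equals $\lambda_ag_a$ plus an affine function. Hence $g_a$ is $C^1$, and $\psi$ is a bounded solution on $\mathbb R$ of $\psi'=\pm\lambda_ae^\psi+c$. A nonconstant bounded solution would connect two distinct zeros of the right side. But the right side has at most one zero unless it vanishes identically. So $\psi$ is constant and $g_a$ is affine, contrary to Condition 1.1. ∎

In particular:

$$\text{at no }y\in\mathcal X\text{ do the two cascades together have exactly one active node.} \tag{5.7}$$

Indeed, such a node would have $v_a=\beta_a+\ell_a(h)$, and $\omega_a$ would be affine.

**Lemma 5.2.** *Select the first $i\ge1$ layers of $\Sigma$ and the first $\tilde\imath\ge0$ layers of $\tilde\Sigma$. There are a point $y\in\mathcal X$ and patterns fitting it with the following properties.*

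1. *In the selected layers the patterns are the base patterns. These layers contain an active node $b_*$, and at most one active node of each cascade.*
2. *The rows of all active nodes of both cascades, selected or not, are proportional to $\ell_{b_*}=\ell^0_{b_*}$.*
3. *For each active node, $v_a(h)$ is a continuous, strictly monotone function of $t=\ell_{b_*}(h)$.*

**Proof.** Let $\mathcal C$ be the set of $y\in\mathcal X$ at which $\ell^0_a(y)$ has the sign of $\ell^0_a(1)$ for every selected node. It is open, convex, nonempty and different from $\mathcal X$. On its closure, $\hat w_a=\ell^0_a$ for the selected nodes. Near a boundary point, $\mathcal C$ is defined by finitely many linear inequalities. Its boundary therefore contains a relatively open piece $W$ of one hyperplane $\ell^0_{b_*}=0$ which meets none of the other hyperplanes. At any point of $W$, assign the base asymptote to the active hidden nodes. Then property 1 holds, because the base rows of one cascade are pairwise non-proportional.

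Choose $y\in W$ with the fewest active nodes in the two cascades. Inactive nodes stay inactive nearby, so the active set is constant near $y$ in $W$. There $\hat w_a=\ell_a$ by (5.2). Hence the row of an active node vanishes on the kernel of $\ell_{b_*}$, which is property 2.

By (5.3) and induction, each active $v_a$ is a continuous function of $t$. The map $h\mapsto v^j(h)-v^j(0)$ is a homeomorphism of $\ell^1$, so this function maps open sets to open sets. It is therefore strictly monotone. ∎

## 6 Identifiability of the cascade

**Proposition 6.1.** *The filter $\tilde K_1/K_1$ is trivial.*

**Proof.** Let $K_0$ be a filter whose zeros are the common zeros of $K_1$ and $\tilde K_1$, and whose poles are their common poles, counted with multiplicity. Replacing $y$ by $K_0y$ preserves Condition 1.1. So we may assume that $K_1$ and $\tilde K_1$ have no common zero and no common pole. By symmetry it suffices to show that $\tilde K_1$ has no zero and no pole.

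**Zeros.** Suppose $\tilde K_1(\alpha)=0$. By (5.4) and Condition 1.1, every row of $\tilde\Sigma$ vanishes at $\alpha$, in every pattern. Let $i\ge1$ be the largest index such that none of $K_1,\dots,K_i$ vanishes at $\alpha$. Apply Lemma 5.2 with this $i$ and $\tilde\imath=0$.

By (5.4), the rows of $\Sigma$ in layers beyond $i$ vanish at $\alpha$, while $\ell_{b_*}[z]$ does not. By properties 1 and 2, $b_*$ is the only active node of the two cascades. This contradicts (5.7).

**Poles.** Suppose $\tilde K_1$ has a pole $\alpha$. Reversing time if necessary, we assume $|\alpha|>1$. We make two distant nodes active and compare, in the two cascades, how the influence of one on the other decays with the distance.

*Step 1: the two nodes.* Apply Lemma 5.2 with all layers of both cascades selected, and call the resulting point $1+h^1$. By (5.7), each cascade has exactly one active node there. Call them $a_0=(j,n)$ and $\tilde a_0=(\tilde\jmath,\tilde n)$. We have $\tilde\ell^0_{\tilde a_0}=\kappa_0\ell^0_{a_0}$ with $\kappa_0\ne0$, so $P_j/\tilde P_{\tilde\jmath}$ is trivial. Thus $P_j$ and $\tilde P_{\tilde\jmath}$ have a pole of the same order $k\ge1$ at $\alpha$. Put $a_N=(j,n+N)$ and $\tilde a_N=(\tilde\jmath,\tilde n+N)$.

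Let $i$ be the largest index such that none of $K_1,\dots,K_i$ has a pole at $\alpha$. Then $1\le i<j$. Apply Lemma 5.2 with this $i$ and $\tilde\imath=0$. We obtain a point $y^0$, a hidden node $b_*$ of $\Sigma$, and sets $\mathcal A,\tilde{\mathcal A}$ of active nodes. From now on, $\ell_a$, $c_{ab}$ and $\beta_a$ refer to the patterns obtained at $y^0$.

*Step 2: the distant nodes do not act on the near ones.* We claim that for large $N$

$$c_{b\,a_N}=0\quad(b\in\mathcal A),\qquad \tilde c_{b\,\tilde a_N}=0\quad(b\in\tilde{\mathcal A}). \tag{6.1}$$

Let $b\in\mathcal A$ lie in a layer beyond $j$, and consider the row $r=(c_{b,(j,n')})_{n'}$. As in (5.4), $r[z]$ is rational, its poles are poles of filters of the cascade, and

$$\ell_b[z]=c\,r[z]P_j+\sum_{i'\le j}q_{i'}P_{i'},\qquad c\neq0.$$

Suppose $r[z]$ has a pole. No $K_{i'}$ vanishes there, so $\ell_b[z]$ has a pole there of higher order than $P_j$ has. However, $\ell_b$ is proportional to $\ell^0_{b_*}$, and by Condition 1.1 every pole of $\ell^0_{b_*}[z]$ is a pole of $P_j$ of at least the same order. Hence $r[z]$ has no pole, so $r$ is finitely supported. The same argument applies to $\tilde{\mathcal A}$, because $P_j/\tilde P_{\tilde\jmath}$ is trivial. This proves (6.1).

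*Step 3: activating both groups.* Let $S^N$ be the delay by $N$ steps, and consider $y^0+S^Nh^1$. By exponential decay, uniformly over the nodes of both cascades, the value of $\ell_a$ at this point is

- $\ell_a(y^0)+o(1)$ for nodes at times up to $N/2$;
- $\ell^0_a(1+S^Nh^1)+o(1)$ for nodes at later times.

These values tend to zero on $\mathcal A$, $\tilde{\mathcal A}$, $a_N$ and $\tilde a_N$. At all other nodes they are bounded away from zero, and at hidden nodes they have the sign that the pattern prescribes.

Choose $h',h''\in c_{00}$ with $\ell_{b_*}(h')=\ell^0_{a_0}(h'')=1$. The matrix of the functionals $(\ell_{b_*},\ell_{a_N})$ on the vectors $(h',S^Nh'')$ tends to the identity. An $o(1)$ correction along these vectors thus gives a point $y^N$ at which both functionals vanish.

Now use (5.2) layer by layer. In $\Sigma$ the sum vanishes, so the active nodes at $y^N$ are exactly $\mathcal A\cup\{a_N\}$. In $\tilde\Sigma$ only $\tilde a_N$ can contribute to the sum. Its contribution is $o(1)$, and by (6.1) it is zero on $\tilde{\mathcal A}$. So the active nodes of $\tilde\Sigma$ are those of $\tilde{\mathcal A}$ and possibly $\tilde a_N$.

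*Step 4: comparing the influences.* Put $t=\ell_{b_*}(h)$, $s=\ell_{a_N}(h)$ and $\tilde s=\tilde\ell_{\tilde a_N}(h)$. By (5.3) and (6.1), for $b$ in $\mathcal A$ or $\tilde{\mathcal A}$ the function $v_b$ is the same at $y^N$ as at $y^0$. It is thus a strictly monotone function of $t$ that does not depend on $N$. Furthermore,

$$v_{a_N}=s+I_N(t),\qquad I_N(t)=\beta_{a_N}+\sum_{b\in\mathcal A\text{ hidden}}c_{a_Nb}\,\phi_b(v_b(t)),$$

and likewise $\tilde v_{\tilde a_N}=\tilde s+\tilde I_N(t)$. On any finite-dimensional $H$, and for $t$ outside a finite set, Lemma 5.1 gives

$$\omega\big(s+I_N(t)\big)-\tilde\omega\big(\tilde s+\tilde I_N(t)\big)=\Omega(t)+\text{an affine function of }h. \tag{6.2}$$

Here $\omega$ is not affine, and the term with $\tilde\omega$ is absent if $\tilde a_N$ is inactive.

The functionals $s$ and $t$ are linearly independent. If $\tilde a_N$ were inactive, or if $s,t,\tilde s$ were linearly independent, we could vary $s$ alone in (6.2) and conclude that $\omega$ is affine. Hence $\tilde a_N$ is active and $\tilde s=\kappa_Ns+\kappa_N't$.

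By (5.4), the last relation puts $(\kappa_0-\kappa_N)z^{-N}\ell^0_{a_0}[z]$ in a finite-dimensional space that does not depend on $N$. The functions $z^{-N}\ell^0_{a_0}[z]$ are linearly independent, so $\kappa_N=\kappa_0$ for all large $N$.

Substitute

$$\sigma=s+\frac{\kappa_N't+\tilde I_N(t)}{\kappa_0},\qquad J(t)=I_N(t)-\frac{\kappa_N't+\tilde I_N(t)}{\kappa_0}.$$

On a plane $H$ with coordinates $(s,t)$, equation (6.2) becomes

$$\omega(\sigma+J(t))-\tilde\omega(\kappa_0\sigma)=c\,\sigma+\Omega_1(t).$$

Suppose that the continuous function $J$ is not constant. Then for all $\delta$ in some interval, $\omega(\sigma+\delta)-\omega(\sigma)$ is constant in $\sigma$ where defined. The numbers $\delta$ with this property form a group, so every real $\delta$ has it. The constant is additive and measurable in $\delta$, hence linear, and $\omega$ would be affine. Therefore $J$ is constant, and

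$$I_N-\tilde I_N/\kappa_0\quad\text{is affine in }t\text{ for all large }N. \tag{6.3}$$

*Step 5: the order of the pole.* No active node lies in a layer before that of $b_*$. Thus $v_{b_*}=\beta_{b_*}+t$, and $\phi_{b_*}(v_{b_*}(t))$ is not affine. Choose three values of $t$ at which its second divided difference is nonzero, and apply this divided difference to (6.3). We obtain numbers $m_b,\tilde m_b$, independent of $N$ and with $m_{b_*}\ne0$, such that

$$x_N=\sum_{b\in\mathcal A}m_bc_{a_Nb}-\sum_{b\in\tilde{\mathcal A}}\tilde m_b\tilde c_{\tilde a_Nb}$$

vanishes for all large $N$. Hence the rational function $\sum_{N\in\mathbb Z}x_Nz^N$ has no pole in $|z|>1$.

On the other hand, we can compute this function from (5.5). The leading term for $b_*$ has a pole of order exactly $k$ at $\alpha$, because $K_1,\dots,K_i$ are finite and nonzero there. By property 1 of Lemma 5.2, every other term from $\Sigma$ contains a ratio $P_j/P_{i'}$ with $i'>i$. Every term from $\tilde\Sigma$ contains a ratio $\tilde P_{\tilde\jmath}/\tilde P_{i'}$ with $i'\ge1$. Both $K_{i+1}$ and $\tilde K_1$ have a pole at $\alpha$, so all these ratios have order at most $k-1$ there. The sum therefore has a pole at $\alpha$, a contradiction. ∎

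**Proof of Theorem 1.1.** We use induction on $L+\tilde L$. By Proposition 6.1, $K_1=cz^d\tilde K_1$. This settles the case $L=\tilde L=0$. Otherwise we may assume $L\ge1$, by symmetry. The signal $x=g_1(w^1)$ is the output of the cascade

$$\Sigma_-=(A_2,f_2,\dots,A_{L+1}),$$

which satisfies Condition 1.1 and has a nontrivial first filter.

If $\tilde L=0$, then $w^1$ and $x$ are i.i.d. Proposition 6.1, applied to $\Sigma_-$ and the identity cascade, makes $A_2$ trivial. This is false, so $\tilde L\ge1$.

Put $f_*=g_1\circ(c\tilde f_1)$. Then $x$ is also the output of the cascade

$$(z^d,f_*,\tilde A_2,\tilde f_2,\dots,\tilde A_{\tilde L+1})$$

driven by i.i.d. noise. If $f_*$ were not affine, this cascade would satisfy Condition 1.1, and Proposition 6.1 would again make $A_2$ trivial. So $f_*$ is affine, which identifies $\tilde f_1$ with $f_1$.

Move the delay and the gain of $f_*$ into $\tilde A_2$. Since $\tilde A_2(1)\ne0$, its offset can be moved into $\tilde f_2$, or into the noise if $\tilde L=1$. We obtain a cascade of depth $\tilde L-1$ with output $x$. By the induction hypothesis it is equivalent to $\Sigma_-$. ∎

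## 7 The ECF method for identifying a Lévy cascade

Let $\Sigma(\theta)$, $\theta\in D$, be a family of cascades, and let $\theta^*\in D$ be the true one. The set $D$ may be infinite-dimensional and may contain cascades of different depths and orders.

**Condition 7.1.** The set $D$ is a compact metric space on which the depth is locally constant. The cascades satisfy Condition 1.1 and are pairwise inequivalent. The Laurent coefficients of the $K_j$ and the values of the $g_j$ are continuous in $\theta$. Uniformly in $\theta$, these coefficients decay exponentially and the $g_j$ are Lipschitz.

Given $y_1,\dots,y_N$, let $\varepsilon(\theta)$ be the result of applying $\Sigma(\theta)^{-1}$ to the data extended by zeros. For $u\in\mathbb R^r$ put

$$\hat\varphi_{N,r}(u,\theta)=\frac1N\sum_{n=1}^N\exp\Big(i\sum_{k=1}^ru_k\varepsilon_{n+k-1}(\theta)\Big).$$

Let $\pi_r$ be the standard normal law on $\mathbb R^r$, and let $\hat\theta_N$ minimize

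$$Q_N(\theta)=\sum_{r\ge2}2^{-r}\int\Big|\hat\varphi_{N,r}(u,\theta)-\prod_{k=1}^r\hat\varphi_{N,1}(u_k,\theta)\Big|^2\pi_r(du).$$

Criteria of this type are used for linear models by Chen and Bickel [6] and by Velasco [19].

**Theorem 7.1.** *Under Conditions 1.2 and 7.1, almost surely $\hat\theta_N\to\theta^*$. In particular, the estimated depth is eventually correct. Moreover, $\hat\varphi_{N,1}(\cdot,\hat\theta_N)$ converges locally uniformly to the c.f. of the noise.*

**Proof.** Let $\varepsilon^{(s)}(\theta)=\Sigma(\theta)^{-1}y$. This process is stationary and ergodic, and it is continuous in $\theta$ by dominated convergence. As in (4.1), there is a $\gamma_0>1$ such that

$$\sup_\theta|\varepsilon_n(\theta)-\varepsilon^{(s)}_n(\theta)|\le C\sup_{k\notin[1,N]}\gamma_0^{-|k-n|}|y_k| .$$

Since $y$ grows subexponentially, the right side tends to zero uniformly for $\delta N\le n\le(1-\delta)N$, for every $\delta>0$.

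By the ergodic theorem in spaces of continuous functions, $\hat\varphi_{N,r}$ therefore converges almost surely to the joint c.f. of $r$ consecutive terms of $\varepsilon^{(s)}(\theta)$. The convergence is uniform in $\theta$ and locally uniform in $u$. The integrands are bounded, so $Q_N$ converges uniformly to a continuous function $Q\ge0$.

We have $Q(\theta)=0$ exactly when $\varepsilon^{(s)}(\theta)$ is i.i.d. By Theorem 1.1 this happens only at $\theta^*$, and the assertions follow. ∎

Suppose that the c.f. of the noise belongs to a family $\varphi(u,\eta)$, continuous and one-to-one in $\eta$ on a compact set. Then the minimizer $\hat\eta_N$ of $\int|\hat\varphi_{N,1}(u,\hat\theta_N)-\varphi(u,\eta)|^2\pi_1(du)$ is strongly consistent as well.

## 8 Efficiency of the ECF method for Wiener–Hammerstein systems

Now let $L=1$, write $g_\theta=g_1$ and $f_\theta=f_1$, and let $\rho=(\theta,\eta)$ range over a compact Euclidean set with $\rho^*$ in its interior.

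**Condition 8.1.**

1. The filters $A_1,A_2$ and their inverses are causal, with leading coefficient $1$. The coefficients of $K_1,K_2$ are $C^1$ in $\theta$, and their derivatives decay exponentially, uniformly in $\theta$.
2. The function $g_\theta(x)$ is $C^2$ in $(\theta,x)$, with $g_\theta(0)=0$ and $g_\theta(1)=1$. The functions $g'$, $1/g'$, $g''$ and $\partial_\theta g'$ are uniformly bounded. The derivative of $\theta\mapsto(K_1,K_2,g)$ at $\theta^*$ is injective.
3. The noise laws $\mu_\eta$ are distinct and have bounded second moments, and $\varphi(u,\eta)$ is $C^1$ in $\eta$. The family is differentiable in quadratic mean at $\eta^*$, with a score $l$ of nonsingular covariance. The true density $p$ is positive and $C^1$, and $\int(1+x^2)p'^2/p<\infty$.

The stationary residual is $\varepsilon_n(\theta)=g_\theta(y_n+a_n)+b_n$, where

$$a_n=((K_1-1)y)_n,\qquad b_n=\big((K_2-1)g_\theta(K_1y)\big)_n$$

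depend only on the past. Thus $\partial_\theta\varepsilon_n=\xi_n(\varepsilon_n)$ for the predictable function

$$\xi_n(x)=\big(\partial_\theta g_\theta+g'_\theta\,\partial_\theta a_n\big)\big(f_\theta(x-b_n)\big)+\partial_\theta b_n. \tag{8.1}$$

The conditional density of $y_n$ is $p_\eta(\varepsilon_n)g_\theta'(y_n+a_n)$. Its score at $\rho^*$ and the Fisher information per observation are

$$s_n=\begin{pmatrix}(p\,\xi_n)'/p\\ l\end{pmatrix}(e_n),\qquad \mathcal I=E[s_ns_n^T].$$

Take distinct numbers $u_1,u_2,\dots$ dense in $(0,\infty)$, and put $T(x)=(\cos u_kx,\sin u_kx)_{k\le M}$. The mean $m(\eta)$ and covariance $\Gamma(\eta)$ of $T$ under $\mu_\eta$ are explicit in terms of $\varphi$. Define

$$h_n(\rho)=T(\varepsilon_n(\theta))-m(\eta),\qquad G_n(\rho)=\Big(\int T'(x)\xi_n(x)^T\mu_\eta(dx),\ -\partial_\eta m(\eta)\Big).$$

The matrices $G_n^T\Gamma^{-1}$ are the usual optimal instruments; compare [5, 10]. Let $\bar\rho$ be the estimate of Section 7 computed from the first $\lfloor\sqrt N\rfloor$ observations. Let $\hat\rho_N$ be the root nearest to $\bar\rho$ of

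$$\sum_{\sqrt N<n\le N}G_n(\bar\rho)^T\Gamma(\bar\eta)^{-1}h_n(\rho)=0, \tag{8.2}$$

where all filters are started from zero initial conditions.

**Theorem 8.1.** *Under Conditions 1.2, 7.1 and 8.1, the matrix $\mathcal I$ is positive definite. The matrices $\mathcal I_M=E[G_n^T\Gamma^{-1}G_n]$, evaluated at $\rho^*$, increase to $\mathcal I$. For every sufficiently large $M$, the root $\hat\rho_N$ exists with probability tending to one, and*

$$\sqrt N(\hat\rho_N-\rho^*)\Rightarrow\mathcal N(0,\mathcal I_M^{-1}).$$

**Proof.** Uniformly in $\theta$, we have $|\xi_n(x)|\le C|x|+Y_n$ and $|\xi_n'(x)|\le Y_n$, where $Y_n=C(1+\sum_{k\ge1}\gamma_0^{-k}|y_{n-k}|)$ is square integrable. Hence $s_n\in L^2$, and $G_n$ and $\partial_\rho h_n$ are continuous in $\rho$ with square integrable envelopes.

*Nonsingularity.* Suppose that the score vanishes in a direction $(\dot\theta,\dot\eta)$. We denote derivatives in this direction by a dot, and now write $\xi_n$ for $\dot\theta^T\xi_n$. Then $(p\,\xi_n)'=-p\,\dot\eta^Tl$ does not depend on the past. Since $p\,\xi_n$ is integrable, $\xi_n$ almost surely equals a deterministic function $\xi$. With $\zeta=\dot g\circ f$ and $\sigma=g'\circ f$, equation (8.1) reads

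$$\xi(x+b_n)=\zeta(x)+\dot a_n\sigma(x)+\dot b_n\qquad\text{for all }x. \tag{8.3}$$

The variable $b_n=((1-A_2)e)_n$ has full support, because $A_2$ is nontrivial. So all translates of $\xi$ lie in the span of $\zeta$, $\sigma$ and $1$. A continuous function whose translates span a finite-dimensional space is an exponential polynomial [2].

If $\dot a_n$ were not almost surely constant, subtracting two instances of (8.3) would show that $\sigma$ is an exponential polynomial too. It has finite limits at $\pm\infty$, so it would be constant and $g$ would be affine. Hence $\dot a_n=(\dot K_1y)_n$ is constant. Each $y_k$ has a conditional density given its past, so $\dot K_1=0$.

Now (8.3) shows that the translates of $\xi$ differ by constants. Thus $\xi$ and $\zeta$ are affine. The normalization gives $\zeta(0)=\zeta(1)=0$, so $\dot g=0$ and $\xi$ is constant. Then $\dot b_n=(\dot K_2A_2e)_n$ is constant, so $\dot K_2=0$. It follows that $\dot\theta=0$, and then $\dot\eta=0$.

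*Convergence of the information.* Integration by parts gives $E[s_n\mid\text{past}]=0$ and $G_n=-E[h_ns_n^T\mid\text{past}]$ at $\rho^*$. So $G_n^T\Gamma^{-1}G_n$ is the conditional covariance of the projection of $s_n$ on the components of $T(e_n)-m(\eta^*)$. As $M\to\infty$, these span a dense subspace of the centered functions in $L^2(\mu)$, by uniqueness of Fourier transforms. Monotone convergence gives $\mathcal I_M\uparrow\mathcal I$.

*Asymptotic normality.* The zero initial conditions change the terms of (8.2) and their derivatives by almost surely summable amounts, uniformly in the parameters. We may therefore use the stationary versions. Let $N\Psi_N(\rho)$ be the left side of (8.2).

At $\rho^*$ its terms are martingale differences, since $\bar\rho$ depends only on earlier data. By the uniform ergodic theorem and the consistency of $\bar\rho$, their average conditional covariance tends to $\mathcal I_M$. The envelope gives the Lindeberg condition. Hence $\sqrt N\Psi_N(\rho^*)\Rightarrow\mathcal N(0,\mathcal I_M)$.

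For the same reasons, $\partial_\rho\Psi_N$ converges uniformly near $\rho^*$ to a continuous limit, which equals $\mathcal I_M$ at $\rho^*$. If $\mathcal I_M>0$, then with probability tending to one $\Psi_N$ has exactly one root in a small fixed ball around $\rho^*$. This root equals $\rho^*-\mathcal I_M^{-1}\Psi_N(\rho^*)+o_P(N^{-1/2})$. Since $\bar\rho\to\rho^*$, it is the root nearest to $\bar\rho$ with probability tending to one. ∎

## 9 Discussion

Theorem 1.1 also applies when the input is observed. Two cascades that satisfy Condition 1.1 and have the same input-output map are equivalent, as one sees by driving them with any admissible noise. This is a discrete-time counterpart, for arbitrary depth, of the uniqueness theorem in [3].

The proof uses the invertibility of the nonlinearities, their linear asymptotes and the absence of pole-zero cancellations. We do not know how far these assumptions can be relaxed. Hard saturations, polynomial nonlinearities and one-sided noise are not covered. For deeper or non-minimum-phase cascades we have proved consistency but no rate of convergence.

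## Appendix A. Proof of Lemma 4.1

Let $e^\circ$ be the $N$-periodic extension of $(e_1,\dots,e_N)$, and let $y^\circ=\Sigma e^\circ$. We identify $N$-periodic sequences with points of $\mathbb R^N$. Below, $o(1)$ refers to $N\to\infty$ followed by $\epsilon\to0$.

*The cyclic system.* Let $\mathcal B\subset\mathbb R^N$ be a box centered at $\bar y$, with half-sides at most $3C^2\epsilon$ and volume at least $\epsilon^N$. We claim that, uniformly over such boxes,

$$\frac1N\log P(y^\circ\in\mathcal B)=\frac1N\log\operatorname{vol}\mathcal B+\kappa-\frac{U_m(\bar y)}m+o(1). \tag{A.1}$$

The Jacobian of $\Sigma^{-1}$ on $\mathcal B$ is

$$\prod_j\prod_{\zeta^N=1}|K_j(\zeta)|\cdot\prod_{j\le L}\prod_{n=1}^N|g_j'(w^j_n)| .$$

By Riemann sums and continuity, it accounts for $\kappa$ and for the terms of $U_m$ with $j\le L$.

The set $\Sigma^{-1}\mathcal B$ lies in the cube of half-side $3C^3\epsilon$ around $\bar e$. It fills a fraction at least $c^N$ of this cube, with $c>0$ independent of $\epsilon$. Fix $\delta>0$, and call a coordinate bad if $|V(e_n)-V(\bar e_n)|>\delta$. By the Lebesgue point property, bad values fill a fraction at most $\beta(\epsilon)$ of each side, where $\beta(\epsilon)\to0$. The points with more than $\delta N$ bad coordinates thus fill a fraction at most $2^N\beta(\epsilon)^{\delta N}$ of the cube.

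Since $V$ is bounded near the $\bar e_n$, for small $\epsilon$ these points contribute negligibly to both the volume and the probability of $\Sigma^{-1}\mathcal B$. At all other points, $\sum V(e_n)=\sum V(\bar e_n)+O(\delta N)$. As $\delta$ is arbitrary, (A.1) follows.

*Upper bound.* Put $\iota(n)=\min(n-1,N-n)$ for $n\in\mathbb Z$. This is nonnegative on $[1,N]$ and equals $-d(n)$ elsewhere.

If $y\in B_N(\bar y,\epsilon)$, then $e\in B_N(\bar e,C\epsilon)$. So $e-e^\circ$ vanishes on $[1,N]$ and is at most $2C\epsilon\gamma^{d(n)}$ in absolute value elsewhere. By (4.1) with the weight $\gamma^{-\iota(n)}$, the point $y^\circ$ lies in the box with half-sides $\epsilon(1+2C^2\gamma^{-\iota(n)})$. The volume of this box is at most a constant times $(2\epsilon)^N$, and (A.1) gives the upper bound.

*Lower bound.* Fix $0<\delta<1/(4C^2)$, and let $\mathcal B$ be the box with half-sides

$$\epsilon\min\big(1-2C^2\delta,\ \delta\gamma^{\iota(n)}\big),\qquad 1\le n\le N.$$

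Its volume is at least $c(\delta)\big(2\epsilon(1-2C^2\delta)\big)^N$ with $c(\delta)>0$. If $y^\circ\in\mathcal B$, then $|y^\circ_n-\bar y_n|\le\epsilon\delta\gamma^{|\iota(n)|}$ on all of $\mathbb Z$. Hence $|e^\circ_n-\bar e_n|\le C\epsilon\delta\gamma^{|\iota(n)|}$.

Consider also the event that $|e_n-\bar e_n|\le\epsilon\delta\gamma^{d(n)}$ for all $n\notin[1,N]$. It is independent of $y^\circ$. Its probability does not depend on $N$, and is positive by full support and the logarithmic moment.

On the intersection of the two events, $|e_n-e^\circ_n|\le2C\epsilon\delta\gamma^{d(n)}$ for all $n$. Therefore $|y_n-y^\circ_n|\le2C^2\epsilon\delta\gamma^{d(n)}$, and so $y\in B_N(\bar y,\epsilon)$. Apply (A.1), and let $N\to\infty$, then $\delta\to0$, then $\epsilon\to0$. ∎
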